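# The Computational Breakdown Point of High-dimensional Bi-level Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $p$ covariates form groups of size $d$, and that a regression vector has $k$ nonzero entries lying in $s$ groups. An adversary replaces a fraction $\varepsilon$ of the observations, including their covariates. Under Gaussian design and for all values of these parameters, we recover the vector to any fixed relative accuracy in polynomial time from
$$k+\Gamma(\min\{k^2,s^2d\},p)+\Gamma(k^2,sd),\qquad \Gamma(a,b)=\min\{\varepsilon^2a,\ \varepsilon^2\sqrt{ab},\ \varepsilon b\},$$
observations, up to logarithmic factors and provided $\varepsilon$ is below a constant. We prove a matching lower bound for low-degree polynomial tests. The second term is the cost of finding the groups, and the third is the cost of finding the variables inside them. The estimator combines a robust screening of groups, a weighted M-estimator and hard thresholding. We also obtain exact bi-level selection for sub-Gaussian designs with unknown covariance and errors without moments.

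**Keywords:** Bi-level variable selection, Breakdown point, Computational lower bound, High dimensionality, M-estimation.

## 1 Introduction

Predictors often come in groups, such as the genes of a pathway, and only some members of a few groups may matter. The group Lasso (Yuan and Lin, 2006) selects whole groups, and the sparse group Lasso (Simon et al., 2013) selects at both levels. For clean data, the optimal estimation rates and signal conditions are known (Cai et al., 2022; Liu et al., 2025). Knowledge of the groups then saves only a logarithmic factor in the sample size.

Luo and Gao (2019) asked for bi-level selection that is computationally efficient and survives contamination of both errors and covariates. Building on Loh (2017), they select groups by penalized M-estimation and then threshold within groups. Their theorems concern stationary points near the truth, for data that all follow the linear model. They leave open how many arbitrary outliers an efficient method can tolerate, and whether groups should be selected first.

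Without groups, two regimes have been studied. With about $k\log p$ observations, efficient methods tolerate a fraction of about $k^{-1/2}$ (Chen et al., 2013; Liu et al., 2019). With about $k^2\log p$ observations they tolerate a constant fraction (Balakrishnan et al., 2017; Liu et al., 2020; Sasai and Fujisawa, 2022; Liu and Novikov, 2024). Diakonikolas et al. (2017) and Brennan and Bresler (2020) give evidence that the quadratic dependence is necessary when $k\ll\sqrt p$. Merad and Gaïffas (2023) treat group sparsity, with a contamination error that grows with the number of active groups.

In this paper we determine the whole trade-off between sample size and contamination. Groups can save a polynomial factor. When they are large and $\varepsilon$ is small, the best rate comes from detecting the groups before their coefficients can be estimated, and then searching for outliers only within the detected groups. To our knowledge, the trade-off is new even without groups, where it reads $k+\min\{\varepsilon^2k^2,\varepsilon^2k\sqrt p,\varepsilon p\}$.

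Theoretically, there are two main ingredients. The first is a robust joint estimator of the signal energies of all groups. The second is an adversary that makes a sparse signal look like a dense one of the same energy. The usual comparison with a zero signal would not suffice, since a signal can be detected more easily than it can be located.

Several of our tools have precedents. Filtering covariates before a convex fit is due to Pensia et al. (2020). Our screening step, applied to a single group, adapts the robust mean test of Canonne et al. (2023). For $d=1$, the rate in Lemma 3 was obtained up to a small polynomial factor by Diakonikolas et al. (2024), who also pass from Gaussian to sub-Gaussian data by Talagrand's comparison theorem. The block transposition in Lemma 2 comes from work on tensors (Hopkins et al., 2015; Ge and Ma, 2015). The lower bound uses the Hermite method described by Kunisky et al. (2019) and is related to the planted sparse vector problem of Mao and Wein (2021).

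Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the screening algorithm. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 The Screened M-estimator Framework

There are $J$ groups of size $d$, so $p=Jd$. The clean observations are i.i.d. and satisfy
$$y_i^\circ=\sum_{j=1}^J x_{ij}^{\circ T}\beta_j^*+e_i,\qquad i=1,\dots,n.$$
The set $S$ of nonzero groups has at most $s\le J$ elements, and $\beta^*$ has at most $k=sm$ nonzero entries, where $m\le d$ is an integer. An adversary who sees everything replaces the observations in a set $O$ with $|O|\le\varepsilon n$. We observe the result $(X,y)$. We take $\varepsilon n$ to be an integer.

**Assumption 1 (Covariates).** For every unit vector $v$, $\|v^Tx^\circ\|_{\psi_2}\le K$ and $E(v^Tx^\circ)^2\ge1$.

**Assumption 2 (Errors).** For some $\sigma>0$ and all $t$,
$$K^{-1}\min\{|t|/\sigma,1\}\le |P(e\le t\mid x^\circ)-\tfrac12|\le K\min\{|t|/\sigma,1\}.$$

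Cauchy errors are allowed. The *Gaussian model* is the case $x^\circ\sim N(0,I_p)$ with independent $e\sim N(0,\sigma^2)$.

**Notation.** Put $L=\log(np)\ge1$ and $\bar s=\min\{s,\sqrt J\}$. Constants $c,C$ depend only on $K$, and $\|\cdot\|$ is the Euclidean or operator norm. For a target accuracy $\delta$, set $\eta=\varepsilon/\delta^2$ and
$$\Gamma(a,b)=\min\{\eta^2a,\ \eta^2\sqrt{ab},\ \eta b\},\qquad n^*=\frac{k}{\delta^2}+\Gamma(\min\{k^2,s^2d\},p)+\Gamma(k^2,sd).\tag{1}$$
The marginal signal of group $j$ is $g_j=E[\operatorname{sign}(y_1^\circ)x_{1j}^\circ]$.

We need a computable bound on the norm of any $s$ blocks of a matrix $X=[X_1,\dots,X_J]$ with blocks of size $n\times d$. Define
$$\|X\|_{(d,s)}^2=\max_Y\sum_{j=1}^J\langle Y_{jj},X_jX_j^T\rangle.\tag{2}$$
Here $Y=(Y_{jl})_{0\le j,l\le J}$ ranges over positive semidefinite matrices whose $n\times n$ blocks are all symmetric and positive semidefinite, with
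$$\operatorname{tr}Y_{00}\le1,\qquad Y_{0j}=Y_{jj},\qquad \sum_{l=1}^JY_{jl}\preceq sY_{jj}\quad(0\le j\le J).$$
This is a seminorm. The seminorm $\|X\|_{(1,k)}$ is defined in the same way, with each column as a block.

**The proposed estimator.**

* *Group Screening (GS) Stage.* Compute the estimates $\hat\gamma_j$ of $\|g_j\|^2$ in Section 4, and put $\hat S=\{j:\hat\gamma_j\ge\delta^2/(4s)\}$. If condition (3) below holds, skip this stage and let $\hat S$ contain every group.
* *Weighted Penalization (WP) Stage.* Choose $\hat\omega\in[0,1]^n$ with $\sum_i(1-\hat\omega_i)\le\varepsilon n$ to minimize a seminorm of $\operatorname{diag}(\hat\omega)X_{\hat S}$. After screening, use $\|\cdot\|_{(1,k)}$. Without screening, use $\|\cdot\|_{(1,k)}$ if the first term attains the minimum in (3), and $\|\cdot\|_{(d,s)}$ otherwise. Let $\hat\beta$ minimize, over vectors supported on the groups in $\hat S$,
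$$\frac1n\sum_i\hat\omega_i|y_i-x_i^T\beta|+\lambda\rho(\beta),\qquad \rho(\beta)=\frac{\|\beta\|_1}{\sqrt k}+\frac{\sum_j\|\beta_j\|}{\sqrt s}.$$
Here $\lambda=C_1\delta$ for a large constant $C_1$.
* *Hard-thresholding (HT) Stage.* Select the variables with $|\hat\beta_l|\ge\theta$, and the groups that contain them.

## 3 Statistical Properties

We begin with the estimator without screening.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $\sqrt\varepsilon\le\delta\le c$, and
$$n\ge L^2\Big[\frac k{\delta^2}+\min\{\Gamma(k^2,p),\ \Gamma(s^2d,p)+\eta sd\}\Big].\tag{3}$$
Then $\|\hat\beta-\beta^*\|\le C\sigma\delta$ with probability at least $1-C/n$.

Screening replaces the term $\eta sd$ by $\Gamma(k^2,sd)$, which is the cost when the active groups are known.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, $\sqrt\varepsilon\le\delta\le c$, and $n\ge CL^4n^*$. Suppose that at most $Ks$ groups have $\|g_j\|^2\ge\delta^2/(12s)$. Fix $b\ge0$. With probability at least $1-C/n$:

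(i) $\sum_{j\in S\setminus\hat S}\|g_j\|^2\le\delta^2$. If $J\ge s^2$, then $\hat S$ contains every group with $\|g_j\|^2\ge\delta^2/s$.

(ii) If $\|\beta^*_{\hat S^c}\|\le b$, then $\|\hat\beta-\beta^*\|\le C(\sigma\delta+b)$.

(iii) In the Gaussian model the condition on the $g_j$ always holds, and
$$\|\hat\beta-\beta^*\|\le C\delta(\sigma+\|\beta^*\|).$$

Part (iii) places no restriction on $J,d,s,k$ or on the sizes of the coefficients. Selection now follows by thresholding.

**Theorem 3.** Suppose every nonzero entry of $\beta^*$ has absolute value at least $2\theta$. Each statement below holds with probability at least $1-C/n$.

(i) Under the conditions of Theorem 1, if $\theta\ge C\sigma\delta$, selection is exact at both levels. If $m\le\sqrt d$ or $\eta\bar s\ge1$, then (3) follows from $n\ge2L^2n^*$.

(ii) Under the conditions of Theorem 2, selection is exact if $\theta\ge C\sigma\delta$, $J\ge s^2$ and $\min_{j\in S}\|g_j\|^2\ge\delta^2/s$.

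(iii) Under the conditions of Theorem 2 in the Gaussian model, if $\theta\ge(\sigma+\|\beta^*\|)/(K\sqrt k)$, at most $C\delta^2k$ variables are misclassified.

The next theorem gives the converse. It covers weak signals and also, by taking $\delta$ near one, arbitrarily large signal-to-noise ratios.

**Theorem 4.** Let $0<\delta<1$, $\eta\le c$ and $D\ge1$. Suppose
$$\frac{kL}{\delta^2}\le n\le\frac{\Gamma(\min\{k^2,s^2d\},p)+\Gamma(k^2,sd)}{CL^2D^2}.$$
There are laws $\mathbb P$ and $\mathbb Q$ of $(X,y)$ with the following properties.

(i) $\mathbb P$ is within total variation distance $C/n$ of an $\varepsilon$-contaminated Gaussian model. In that model $\sigma^2=1-\delta^2$, the vector $\beta^*$ is random with $k$ entries $\pm\delta/\sqrt k$ in at most $s$ groups, and only covariates are altered.

(ii) Every $f(X,y)$ that is a polynomial of degree at most $D$ in $X$ satisfies
$$|E_{\mathbb P}f-E_{\mathbb Q}f|\le\sqrt{\operatorname{Var}_{\mathbb Q}(f)/D}.$$

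(iii) Suppose an algorithm returns at most $k$ variables, and that with probability $\pi_0$ under $\mathbb P$ they include half of the support. One further singular value computation gives a test of $\mathbb P$ against $\mathbb Q$ with total error at most $1-\pi_0+C/n$. The same holds for an algorithm that achieves $\|\hat\beta-\beta^*\|\le\delta/2$.

Failure of polynomials of degree $D=L^2$ is standard evidence that no polynomial-time test exists (Kunisky et al., 2019). The term $k/\delta^2$ is needed for estimation even when the support is known. In this sense, Theorems 2(iii) and 4 identify $n^*$ as the polynomial-time sample complexity, up to logarithms, for all parameters with $C\sqrt\varepsilon\le\delta\le c$.

**Remark 1.** For fixed $\delta$ and $J\ge s^2$, formula (1) becomes the following. Solving $n^*\asymp n$ for $\varepsilon$ gives the computational breakdown point.

| Variables per active group | Order of $n^*$ |
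|---|---|
| $m\le\sqrt d$ | $k+\varepsilon^2k^2$ |
| $\sqrt d\le m\le\sqrt{sd}$ | $k+\varepsilon^2s^2d$ |
| $m\ge\sqrt{sd}$ | $k+\varepsilon^2s^2d+\min\{\varepsilon^2k\sqrt{sd},\ \varepsilon sd\}$ |

**Remark 2.** Screening can gain a polynomial factor. Take $s=t$, $J=t^3$, $d=t^7$, $k=t^5$ and $n=k$, ignoring logarithms. The threshold for unstructured sparsity is $\varepsilon=t^{-5/2}$, and Theorem 1 with group weights reaches $t^{-3}$. The bi-level threshold, which screening attains, is $t^{-2}$.

## 4 Implementation

The seminorm (2) is computed by a semidefinite program of polynomial size, and both problems in the WP Stage are convex. As usual, we ignore numerical rounding. It remains to define $\hat\gamma_j$.

If $J\ge s^2$, we process the groups one at a time and put $q=1$. Otherwise we process them together and put $q=J$. For each of the $q$ groups, let $A_j$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\operatorname{sign}(y_i)\operatorname{sign}(y_{i'})x_{ij}^Tx_{i'j}$. For a tuple $A=(A_1,\dots,A_q)$, define
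$$N(A)^2=\max_\zeta E\Big\|\sum_jA_j\zeta_j\Big\|^2 .$$
The maximum is over random vectors $\zeta_j\in\mathbb R^n$ such that $\sum_jE\|\zeta_j\|^2\le1$ and every matrix $E\zeta_j\zeta_l^T$ is symmetric. This is a semidefinite program in the second moments. Let $R_A$ be the $q\times n$ matrix with rows $(A_j\mathbf 1)^T$. Put $M=\varepsilon n$ and $B=C_2L^2(nd\sqrt q)^{1/2}$ for a large constant $C_2$.

*Step 1.* Start from $w=\mathbf 1$ and write $\tilde A_j=\operatorname{diag}(\sqrt w)A_j\operatorname{diag}(\sqrt w)$. While $N(\tilde A)>2B$, take an optimal $\zeta$ and put $\zeta_0=\sum_j\tilde A_j\zeta_j/N(\tilde A)$. Subtract $t\sum_{j=0}^qE\zeta_{ji}^2$ from each $w_i$, using the largest $t$ that keeps $w\ge0$. On termination, obtain $A'$ from $A$ by zeroing the rows and columns with $w_i<1/2$.

*Step 2.* Choose $\omega\in[0,1]^n$ with $\sum_i(1-\omega_i)\le33M$ to minimize $\|R_{A'}\operatorname{diag}(\omega)\|_{(1,33M)}$. Return $\hat\gamma_j=\omega^TA_j'\omega/n^2$.

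By optimality, $\zeta$ vanishes wherever $w$ does. Each pass of Step 1 therefore sets a new weight to zero, and there are at most $n$ passes.

## 5 Discussion

Formula (1) supports the proposal of Luo and Gao (2019) to select groups before variables, and it shows when this helps. When $m\le\sqrt d$, the groups can be ignored at no polynomial cost. In the remaining cases the threshold is attained either by group-level weights or by screening group energies first.

The results have four limits. First, Theorem 4 is unconditional only for low-degree tests, and its extension to all efficient algorithms is a conjecture. Second, where screening is needed, exact rather than almost exact selection is proved only under the extra conditions of Theorem 3(ii). Third, we do not treat accuracies below $\sqrt\varepsilon$. Finally, the procedure uses $s,k,\varepsilon,K$ and large semidefinite programs, and we make no claim about its practical speed.

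## Appendix: Proofs

We use four standard facts. For (F1), (F2) and (F4), see Vershynin (2018, Sections 8.6, 6.1 and 7.3). Fact (F3) is from Tropp (2016). The letters $G,H$ denote independent standard Gaussian arrays.

**(F1)** Suppose $0\in T$, $Z_0=0$ and $\|Z_t-Z_{t'}\|_{\psi_2}\le K\|t-t'\|$ on $T$. With probability at least $1-2e^{-u^2}$,
$$\sup_T|Z_t|\le CK\big(E\sup_T\langle G,t\rangle+u\sup_T\|t\|\big).$$
In particular, for a seminorm $\varphi$ and a centered $K$-sub-Gaussian vector $Z$, $(E\varphi(Z)^\ell)^{1/\ell}\le CK\sqrt\ell\,E\varphi(G)$.

**(F2)** Let $z_i$ be independent centered vectors with independent copies $z_i'$. For bilinear maps $f_{ii'}$ and convex $F$,
$$EF\Big(\sum_{i\ne i'}f_{ii'}(z_i,z_{i'})\Big)\le EF\Big(4\sum_{i,i'}f_{ii'}(z_i,z'_{i'})\Big).$$

**(F3)** For independent centered $a\times a$ matrices $W_i$, put $v=\max\{\|\sum EW_iW_i^T\|,\|\sum EW_i^TW_i\|\}$. Then
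$$E\Big\|\sum W_i\Big\|\le C\sqrt{v\log 2a}+C\log(2a)\,(E\max_i\|W_i\|^2)^{1/2}.$$

**(F4)** If $G$ is $a\times b$, then $P(\|G\|>\sqrt a+\sqrt b+u)\le e^{-u^2/2}$.

### A.1 The estimator without screening

**Lemma 1.** The seminorm (2) has the following properties.

(a) $\|X\Delta\|\le\|X\|_{(d,s)}\|\Delta\|$ if $\Delta$ is supported on $s$ blocks. For every $\Delta$,
$$\|X\Delta\|\le\|X\|_{(d,s)}\Big(\|\Delta\|+s^{-1/2}\sum_j\|\Delta_j\|\Big).$$

(b) $\|X\|_{(d,s)}\le\min\{\|X\|,\sqrt s\max_j\|X_j\|\}$, and $\|VX\|_{(d,s)}\le\|V\|\,\|X\|_{(d,s)}$ for diagonal $V$.

(c) $\|X\|_{(d,s)}^2\le\max_j\|X_j\|^2+s\mu$, where $\mu=\max_{j\ne l}\|X_j^TX_l\|$.

*Proof.* (a) Take $Y_{jl}=w_jw_lzz^T$, where $\|z\|=1$, $w_0=1$, and $w$ indicates the $s$ blocks. For general $\Delta$, sort the blocks by norm and cut them into runs of length $s$. Each run after the first has norm at most $s^{-1/2}$ times the sum of the block norms in the preceding run.

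(b) Write $Y_{jl}=E\zeta_j\zeta_l^T$. Then $Y_{00}-Y_{jj}=E(\zeta_0-\zeta_j)(\zeta_0-\zeta_j)^T\succeq0$ and $\sum_{j\ge1}\operatorname{tr}Y_{jj}\le s$. These give the first claim. The map $Y_{jl}\mapsto VY_{jl}V$ preserves feasibility when $\|V\|\le1$.

(c) For any matrices $P_j$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{j\ge1}\langle Y_{jj},P_j\rangle\Big)^2=\Big(E\,\zeta_0^T\sum_{j\ge1}P_j\zeta_j\Big)^2\le\sum_{j,l\ge1}\langle Y_{jl},P_j^TP_l\rangle.\tag{4}$$
Take $P_j=X_jX_j^T$ and let $Q=\sum_j\langle Y_{jj},P_j\rangle$. The terms with $j=l$ sum to at most $Q\max_j\|X_j\|^2$. For $j\ne l$,
$$\langle Y_{jl},P_jP_l\rangle\le\mu\|Y_{jl}^{1/2}X_j\|_F\|Y_{jl}^{1/2}X_l\|_F\le\tfrac\mu2\langle Y_{jl},P_j+P_l\rangle.$$
These terms sum to at most $\mu sQ$. Divide by $Q$. ∎

**Lemma 2.** Let $G,H$ be $n\times Jd$, with $n\le Jd$ and $J\le n^2$. There is a random variable $\Lambda$ with $E\Lambda\le CL^2nd\sqrt J$ such that every positive semidefinite $Y=(Y_{jl})_{1\le j,l\le J}$ with symmetric blocks satisfies
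$$\sum_{j,l}\langle Y_{jl},H_jG_j^TG_lH_l^T\rangle\le n\sum_j\langle Y_{jj},H_jH_j^T\rangle+\Lambda\operatorname{tr}Y.$$

*Proof.* For a $Jd\times Jd$ matrix $W$, let $\mathcal T(W)$ have $(j,l)$ block $(H_jW_{jl}H_l^T)^T$. Since the blocks of $Y$ are symmetric, the inequality holds with $\Lambda=\|\mathcal T(G^TG-nI)\|$.

Let $G'$ be an independent copy of $G$. By rotation invariance, $G^TG-G'^TG'$ has the law of $G^TG'+G'^TG$. Jensen's inequality then gives $E\Lambda\le2E\|\mathcal T(G^TG')\|$.

Let $z_{ij}^T$ be row $i$ of $G_j$, and let $U_i$ be the $J\times n$ matrix with rows $(H_jz_{ij})^T$. Define $U_i'$ from $G'$ likewise. Up to a permutation of columns,
$$\mathcal T(G^TG')=\sum_{i=1}^nU_i\otimes U_i'^T.$$
Given $H$, the summands are independent and centered, with
$$E\,U_iU_i^T=\operatorname{diag}(\|H_j\|_F^2),\qquad E\,U_i^TU_i=HH^T.$$
The parameter in (F3) is thus $v=n\|H\|^2\max_j\|H_j\|_F^2$, and $E\sqrt v\le C\sqrt L\,nd\sqrt J$ by (F4).

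Unconditionally, $U_i$ is $\operatorname{diag}(\|z_{ij}\|)$ times a standard Gaussian matrix. Hence
$$(E\max_i\|U_i\|^2\|U_i'\|^2)^{1/2}\le C(d+L)(J+n)\le CLnd\sqrt J.$$
Apply (F3) conditionally on $H$ and take expectations. ∎

**Lemma 3.** If $G$ is $n\times Jd$, then $\Phi=E\|G\|_{(d,s)}^2\le C\{n+L(sd+s\sqrt{nd})\}$. If $s\le n$, then also $\Phi\le C\{n+L(sd+\sqrt{ns\bar sd})\}$.

*Proof.* Given $G_l$, the restriction of $G_j^T$ to the column space of $G_l$ is a Gaussian matrix with $d$ rows and at most $d$ columns. So (F4) gives
$$E\max_{j\ne l}\|G_j^TG_l\|\le C\sqrt{(n+d+L)(d+L)}.$$
The first claim follows from Lemma 1(c).

For the second claim we may assume $J<s^2\le n^2$. By Lemma 1(b) we may also assume $n\le Jd$. Subtract $dI$ from each $G_jG_j^T$, and use Jensen's inequality and rotation as in Lemma 2. Then (4) and Lemma 2 yield
$$\Phi\le sd+2E\max_Y\sum_j\langle Y_{jj},G_jH_j^T\rangle\le sd+2\sqrt{n\Phi+sE\Lambda}.$$
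Solving for $\Phi$ proves the claim. ∎

The seminorm (2) is at most the Frobenius norm, and $\|EX^\circ\|\le C\sqrt n$. By (F1), with probability at least $1-2e^{-u^2}$,
$$\|X^\circ\|_{(d,s)}^2\le C(n+\Phi+u^2).\tag{5}$$
The same argument applies to $\|\cdot\|_{(1,k)}$ and to any fixed set of columns.

**Lemma 4.** Fix $b\ge0$ and a constant $C_0$. Let $n\ge kL/\delta^2$, with $C_1$ large and $\delta$ small. With probability at least $1-C/n$, the following holds for all $\hat S$ simultaneously. If $\|\beta^*_{\hat S^c}\|\le b$ and the seminorm of $X^\circ_{\hat S}$ used in the WP Stage is at most $\sqrt{C_0n/\eta}$, then $\|\hat\beta-\beta^*\|\le C(\sigma\delta+b)$.

*Proof.* Put $h(t)=\min\{t,t^2/\sigma\}$ and $\mathcal L(\Delta)=E(|e-\Delta^Tx^\circ|-|e|)$. Let $\mathcal L_n$ be the corresponding average over the clean data. Assumption 2 gives
$$E(|e-t|-|e|\mid x^\circ)=\int_0^t\{2P(e\le u\mid x^\circ)-1\}\,du\asymp h(|t|).$$
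By Assumption 1 and the Paley–Zygmund inequality,
$$c_3h(\|\Delta\|)\le\mathcal L(\Delta)\le C_3h(\|\Delta\|).$$

Set $r=C_4(b+\sigma\lambda)$ and $r'=6r+6C_3h(b)/\lambda$, with $C_4\ge2$. The increments of $\sqrt n(\mathcal L_n-\mathcal L)$ are sub-Gaussian. By (F1), with probability at least $1-C/n$,
$$|\mathcal L_n-\mathcal L|\le Cr'\sqrt{kL/n}\le C\delta r'\quad\text{on }\{\|\Delta\|\le2r,\ \rho(\Delta)\le2r'\}.$$

Let $\bar\beta$ be the restriction of $\beta^*$ to $\hat S$. Let $\Delta$ be supported on $\hat S$, with $\|\Delta\|\le r$ and $\rho(\Delta)\le r'$. We compare the objective at $\bar\beta+\Delta$ and at $\bar\beta$. The change in the weighted observed loss differs from the change in the unweighted clean loss by at most
$$\frac1n\Big(\sqrt{\varepsilon n}\,\|\operatorname{diag}(\hat\omega)X\Delta\|+\sqrt{2\varepsilon n}\,\|X^\circ\Delta\|\Big).\tag{6}$$
The first term accounts for the outliers, and the second for the missing weight of clean observations.

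The indicator of $O^c$ is a feasible weight vector. By Lemma 1(b), the seminorm of $\operatorname{diag}(\hat\omega)X_{\hat S}$ is therefore at most that of $X^\circ_{\hat S}$. Lemma 1(a) now bounds (6) by $C\delta r'$. For large $C_1$, all these errors total at most $\lambda r'/6$.

Sparsity of $\bar\beta$ gives $\rho(\bar\beta+\Delta)-\rho(\bar\beta)\ge\rho(\Delta)-4\|\Delta\|$. The objective thus increases by at least
$$c_3h(\|\bar\beta+\Delta-\beta^*\|)-C_3h(b)-\lambda r'/6+\lambda\rho(\Delta)-4\lambda r.$$
If $\rho(\Delta)=r'$, this is at least $\lambda r>0$. If $\|\Delta\|=r$, it is at least $c_3h(r)/4-2C_3h(b)-5\lambda r$. We have $h(b)\le h(r)/C_4$ and $\lambda r\le h(r)\max\{\lambda,1/C_4\}$, so this too is positive for large $C_4$ and small $\delta$. By convexity, $\|\hat\beta-\bar\beta\|\le r$. ∎

**Proof of Theorem 1.** Note that $\eta\le1$ and $\Gamma(s^2d,p)=\min\{\eta^2s\bar sd,\eta p\}$. Suppose the second term attains the minimum in (3). Then $\Phi\le Cn/\eta$, either by Lemma 3 or by the bound $\Phi\le C(n+p)$. If the first term attains the minimum, use the same argument with $(J,d,s)$ replaced by $(p,1,k)$. Now apply (5) with $u^2=L$, and Lemma 4 with $b=0$. ∎

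### A.2 Screening and selection

**Lemma 5.** Suppose $n\le d\sqrt q$ and $\sqrt q\le M$. With probability at least $1-C/(np)$, the output of Section 4 on $q$ groups has the form $\hat\gamma=\gamma^\circ+\mathrm{err}$, where
$$\big|\gamma_j^\circ-\|g_j\|^2\big|\le\tfrac12\|g_j\|^2+CL\sqrt d/n,\qquad\|\mathrm{err}\|\le CL^2\varepsilon q^{1/4}\sqrt{d/n}.$$

*Proof.* The definition shows that $N$ is a seminorm with
$$\Big\|\sum_jv_jA_jz\Big\|\le N(A)\|v\|\|z\|,\qquad N(A)^2\le\sum_j\|A_j\|_F^2,$$
and $N(VAV')\le\|V\|\|V'\|N(A)$ for diagonal $V,V'$. In this proof, $|\cdot|_*$ denotes $\|\cdot\|_{(1,33M)}$.

*The clean data.* Let $A^\circ$ be the clean tuple and $\gamma_j^\circ=\mathbf 1^TA_j^\circ\mathbf 1/n^2$. Put $z_{ij}=\operatorname{sign}(y_i^\circ)x_{ij}^\circ-g_j$. Write $A^\circ=A^z+A^g$, where $A_j^z$ has zero diagonal and off-diagonal entries $z_{ij}^Tz_{i'j}$.

For any seminorm $\varphi$ on tuples, apply (F2), and then (F1) to each of the two independent copies. With $\ell=3L$, Markov's inequality shows that, outside an event of probability $(np)^{-3}$,
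$$\varphi(A^z)\le CL\,E\varphi(\mathcal G),\qquad\mathcal G=(G_jH_j^T)_{j\le q}.$$
We use this for three kinds of seminorm.

* Lemma 2 gives $EN(\mathcal G)^2\le nE\max_j\|H_j\|^2+E\Lambda\le CL^2nd\sqrt q$.
* The matrix $R_{\mathcal G}$ is $\operatorname{diag}(\|H_j^T\mathbf 1\|)$ times an independent standard Gaussian $q\times n$ matrix. Lemma 1(b) and the first part of Lemma 3 give $E|R_{\mathcal G}|_*^2\le CLnd(q+LM\sqrt q)\le CL^2Mnd\sqrt q$.
* For each $j$, $E|\mathbf 1^T\mathcal G_j\mathbf 1|\le n\sqrt d$.

With the required probability we also have $|g_j^Tz_{ij}|\le C\sqrt L\|g_j\|$ and $|\sum_ig_j^Tz_{ij}|\le C\sqrt{nL}\|g_j\|$ for all $i,j$. Since $\sum_j\|g_j\|^2\le C$, both $N(A^g)$ and the column norms of $R_{A^g}$ are at most $Cn\sqrt L$. Also $n\le(nd\sqrt q)^{1/2}$. Together these bounds prove the claim about $\gamma^\circ$, and they give
$$N(A^\circ)\le B,\qquad|R_{A^\circ}|_*\le B\sqrt M.\tag{7}$$

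*Step 1.* In one pass, let $a_0^2=\sum_{i\in O}E\zeta_{0i}^2$ and $a_1^2=\sum_{i\in O}\sum_{j\ge1}E\zeta_{ji}^2$. Split the vectors in $N(\tilde A)=E\zeta_0^T\sum_j\tilde A_j\zeta_j$ into their parts on $O$ and on $O^c$. This gives
$$N(\tilde A)\le B+(a_0+a_1)N(\tilde A).$$
Hence $a_0^2+a_1^2\ge1/8$, while the corresponding sum over all $i$ equals $2$. At least $1/16$ of the removed weight therefore comes from $O$. So at most $16M$ weight is removed in total, and at most $32M$ indices are deleted.

Let $\chi$ indicate the indices that are neither deleted nor in $O$. Then $\sum_i(1-\chi_i)\le33M$ and $N(A')\le4B$. The tuples $A'$ and $A^\circ$ agree on pairs of indices indicated by $\chi$.

*Step 2.* Row $j$ of $(R_{A'}-R_{A^\circ})\operatorname{diag}(\chi)$ is the transpose of $\operatorname{diag}(\chi)(A_j'-A_j^\circ)(\mathbf 1-\chi)$. This matrix thus has operator norm at most $5B\sqrt{33M}$. By (7), Lemma 1(b) and the optimality of $\omega$,
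$$|R_{A'}\operatorname{diag}(\omega)|_*\le|R_{A'}\operatorname{diag}(\chi)|_*\le CB\sqrt M.\tag{8}$$

Write $Q_A(z)=(z^TA_jz)_{j\le q}$. For symmetric $A_j$,
$$Q_A(z)=Q_A(\mathbf 1)-2R_A(\mathbf 1-z)+Q_A(\mathbf 1-z).$$
For $z=\omega$ or $z=\chi$, the last term has norm at most $33MN(A)$. Since $Q_{A'}(\chi)=Q_{A^\circ}(\chi)$, the vector $n^2\,\mathrm{err}=Q_{A'}(\omega)-Q_{A^\circ}(\mathbf 1)$ lies within $CMB$ of
$$2R_{A'}\operatorname{diag}(\omega)(\mathbf 1-\chi)-2R_{A'}\operatorname{diag}(\chi)(\mathbf 1-\omega)-2R_{A^\circ}(\mathbf 1-\chi).$$
Both $\mathbf 1-\chi$ and $\mathbf 1-\omega$ are convex combinations of indicators of sets of size at most $33M$. By (7), (8) and Lemma 1(a), each term has norm at most $CMB$. Thus $\|\mathrm{err}\|\le CMB/n^2$. ∎

**Proof of Theorem 2.** If (3) holds, all claims follow from Theorem 1. Suppose it fails. Comparison with $n\ge CL^4n^*$ shows that $k>s\sqrt d$ and
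$$n\le2L^2\min\{\eta^2k^2,\ \eta p,\ \eta sd\}.$$
In particular $\eta p$ does not attain the minimum in $\Gamma(s^2d,p)$, so
$$n\ge CL^4\eta^2s\bar sd.\tag{9}$$

We check the conditions of Lemma 5. Combining (9) with $n\le2L^2\eta sd$ gives $\eta\bar s\le1$ and $n\le sd/\bar s\le d\sqrt q$. Combining $n\le2L^2\eta^2k^2$ with $n\ge CL^4k/\delta^2$ gives $\varepsilon^2n\ge1$. Hence $\sqrt q\le\bar s\le1/\varepsilon\le M$.

Put $t=\delta^2/s$ and apply Lemma 5, with a union bound over groups when $q=1$. Since $k>s\sqrt d$, we have $CL\sqrt d/n\le t/16$. By (9), $\max_j|\mathrm{err}_j|\le t/16$ when $J\ge s^2$, and $\|\mathrm{err}\|\le\sqrt s\,t/16$ otherwise. In both cases $\sum_{j\in S}|\mathrm{err}_j|\le st/16$, and at most $s$ groups have $|\mathrm{err}_j|>t/16$.

A group outside $\hat S$ has $\|g_j\|^2\le5t/8+2|\mathrm{err}_j|$. This proves (i).

A group in $\hat S$ with $|\mathrm{err}_j|\le t/16$ has $\|g_j\|^2\ge t/12$. So $|\hat S|\le(K+1)s$. Apply Lemma 3 and (5) to $\|\cdot\|_{(1,k)}$ on every set of at most $(K+1)s$ groups, with $u^2=CsL$. Since $n\ge L^2\Gamma(k^2,sd)$, we get $\|X^\circ_{\hat S}\|_{(1,k)}^2\le Cn/\eta$, as in the proof of Theorem 1. Lemma 4 proves (ii).

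In the Gaussian model, $g_j=\sqrt{2/\pi}\,\beta_j^*/\nu$ with $\nu^2=\sigma^2+\|\beta^*\|^2$. This vanishes outside $S$. By (i) we may take $b=2\delta\nu$ in (ii), which proves (iii). ∎

**Proof of Theorem 3.** Each misclassified variable contributes at least $\theta^2$ to $\|\hat\beta-\beta^*\|^2$. The three selection claims therefore follow from Theorem 1, from Theorem 2(i) and (ii) with $b=0$, and from Theorem 2(iii), respectively. If $m\le\sqrt d$, then $\Gamma(k^2,p)$ is a term of $n^*$. If $\eta\bar s\ge1$, then $\eta sd\le\Gamma(s^2d,p)$. In either case $n\ge2L^2n^*$ implies (3). ∎

### A.3 The lower bound

**Proof of Theorem 4.** One of the two $\Gamma$ terms is at least half of their sum. If it is the second, keep only the first $s$ groups and regard their columns as singleton groups. This replaces $(J,d,s,m)$ by $(sd,1,k,1)$. Next, discard columns so that $s$ divides $J$ and $m$ divides $d$, which changes $\Gamma$ by a bounded factor. Discarded columns are independent standard Gaussians under both laws.

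With $N_0=\min\{k^2,s^2d\}$, we may therefore assume
$$n\le\Gamma(N_0,p)/(CL^2D^2).\tag{10}$$
Together with $n\ge kL/\delta^2$, this gives $\varepsilon^2n\ge CL^4$.

*Step (i): the two laws.* Split the groups into $s$ equal batches, and each group into $m$ equal cells. Independently and uniformly, choose one group from each batch and one coordinate from each of its cells. Give these coordinates independent signs and magnitude $k^{-1/2}$. This defines a unit vector $v$, and we set $\beta^*=\delta v$.

Under both laws, $y$ is $N(0,I_n)$ conditioned on $n/2\le\|y\|^2\le2n$ and $\max_iy_i^2\le CL$. This event has probability at least $1-C/n$. Fix such a $y$.

Put $\varepsilon_0=\varepsilon/4$. Let $o_i$ be independent Bernoulli$(\varepsilon_0)$ variables, and set $a_i=y_i(1-o_i/\varepsilon_0)$. Condition on
$$\sum_io_i\le\varepsilon n,\qquad \frac{n}{8\varepsilon_0}\le\|a\|^2\le\frac{8n}{\varepsilon_0}.$$
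By Chebyshev's inequality this event has probability at least $1/2$. Put $\tau=\delta^2/p$. By (10), $\tau\|a\|^2\le1$ and $\tau\|y\|^2\le1$. Define
$$\mathbb P:\ X\sim N\big(\delta av^T,\ (I+\tau yy^T-\tau aa^T)\otimes(I-\delta^2vv^T)\big),$$
$$\mathbb Q:\ X\sim N\big(0,\ (I+\tau yy^T)\otimes I\big).$$

When $o_i=0$ we have $a_i=y_i$. Under $\mathbb P$ these rows are therefore independent with laws $N(\delta y_iv,I-\delta^2vv^T)$, exactly as in the clean model given $y$. The adversary keeps them and draws the other rows from their conditional law under $\mathbb P$. This proves (i).

*Step (ii): a generating function.* Multiply $X$ on the left by $(I+\tau yy^T)^{-1/2}$, and let $b=(I+\tau yy^T)^{-1/2}a$. The resulting matrix $\tilde X$ is standard Gaussian under $\mathbb Q$. Under $\mathbb P$ it has mean $\delta bv^T$ and covariance $(I-\tau bb^T)\otimes(I-\delta^2vv^T)$.

Given $b$, take independent $z\sim N(0,I-\tau bb^T)$ and $h\sim N(0,I_p)$. With $\mathrm i=\sqrt{-1}$, put
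$$U=\delta(b+\mathrm iz)v^T+\mathrm i\sqrt\tau\,bh^T.$$
Then $E_{\mathbb P}\exp(\langle W,\tilde X\rangle-\|W\|_F^2/2)=E\exp\langle W,U\rangle$ for every real $W$. Hence the Hermite polynomials satisfy $E_{\mathbb P}\mathrm{He}_\kappa(\tilde X)=EU^\kappa$ for every multi-index $\kappa$.

Let primes denote independent copies given $y$, and let all inner products be bilinear. By orthogonality of the Hermite polynomials and the Cauchy–Schwarz inequality, claim (ii) follows once we show, for each $y$, that
$$\sum_{1\le|\kappa|\le D}\frac{(EU^\kappa)^2}{\kappa!}=\sum_{\ell=1}^D\frac{E\langle U,U'\rangle^\ell}{\ell!}\le\frac1D.\tag{11}$$

Fix $b,z,b',z'$, and let $F(t)=E\exp(t\langle U,U'\rangle)$, where the expectation is over $v,h,v',h'$. Define
$$u_{11}=t\delta^2\langle b+\mathrm iz,b'+\mathrm iz'\rangle,\qquad u_{12}=t\delta^2\langle b+\mathrm iz,b'\rangle,$$
$$u_{21}=t\delta^2\langle b,b'+\mathrm iz'\rangle,\qquad u_{22}=t\delta^2\langle b,b'\rangle.$$
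Gaussian integration over $h,h'$ gives, for small $t$,
$$F(t)=\Big(1-\frac{u_{22}^2}{p^2}\Big)^{-p/2}\exp\Big(-\frac{p(u_{12}^2+u_{21}^2)}{2(p^2-u_{22}^2)}\Big)\,\Psi\Big(u_{11}+\frac{u_{12}u_{21}u_{22}}{p^2-u_{22}^2}\Big),\tag{12}$$
where
$$\Psi(w)=Ee^{w\langle v,v'\rangle}=\Big[1+\frac sJ\Big(\Big\{1+\frac md\Big(\cosh\frac wk-1\Big)\Big\}^m-1\Big)\Big]^s.$$

For complex $w$ with $|w|^2\le cN_0$, the $m$th power minus one equals $w^2(2s^2d)^{-1}\{1+O(|w|^2/N_0)\}$. Thus $\log\Psi(w)=w^2(2p)^{-1}\{1+O(|w|^2/N_0)\}$.

Let $u$ be the largest modulus of $u_{11},u_{12},u_{21},u_{22}$, and note that $N_0\le p^2$. Whenever $u^2\le c\min\{N_0,\sqrt{N_0p}\}$, the right side of (12) is analytic and
$$\log F(t)=\frac{u_{11}^2+u_{22}^2-u_{12}^2-u_{21}^2}{2p}+O\Big(\frac{u^4}{N_0p}\Big).\tag{13}$$

*Step (iii): cancellation.* Put $\alpha=\langle b,b'\rangle$, $\xi=\langle z,b'\rangle$, $\xi'=\langle b,z'\rangle$ and $\phi=\langle z,z'\rangle$. The numerator in (13) equals
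$$t^2\delta^4\{\phi^2-2\alpha\phi-2\xi\xi'-2\mathrm i\phi(\xi+\xi')\}.$$
The largest term, $\alpha^2$, has cancelled. This is the purpose of the choice of $\tau$. Define
$$Z=1+\frac{\varepsilon_0|\alpha|}{\sqrt n}+\sqrt{\frac{\varepsilon_0}n}\,(|\xi|+|\xi'|)+\frac{|\phi|}{\sqrt n}.$$
On the disc $|t|\le r/Z$ we have $u\le4r\sqrt n/\eta$, and the first term of (13) has modulus at most $14r^2n/(\eta p)$.

Take $r=C_5LD$, and let the constant in (10) be large relative to $C_5$. Then $|F|\le e$ on this disc. By Cauchy's estimate, the coefficient of $t^\ell$ in $F$ has modulus at most $e(Z/r)^\ell$.

It remains to bound the moments of $Z$. Gaussian moment bounds give
$$\|\xi\|_{L^\ell},\ \|\xi'\|_{L^\ell}\le C\sqrt{\ell n/\varepsilon_0},\qquad\|\phi\|_{L^\ell}\le C\ell\sqrt n.$$
The formula for $(I+\tau yy^T)^{-1}$ gives
$$|\alpha|\le|a^Ta'|+|a^Ty|\,\|a'\|/\|y\|\le|a^Ta'|+4|a^Ty|/\sqrt{\varepsilon_0}.$$
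Before the conditioning on $o$ and $o'$, both $a^Ta'$ and $a^Ty$ are sums of independent centered terms. Bernstein's inequality and $\varepsilon_0^2n\ge1$ bound their $L^\ell$ norms by $CL\ell\sqrt n/\varepsilon_0$ and $CL\ell\sqrt{n/\varepsilon_0}$, respectively. The conditioning multiplies absolute moments by at most four.

Hence $EZ^\ell\le(C_6L\ell)^\ell$, where $C_6$ does not depend on $C_5$. The sum in (11) is at most $e\sum_{\ell=1}^D(C_6L\ell/r)^\ell$. For $C_5=11C_6$ this is at most $1/D$, which proves (ii).

*Step (iv): from selection to testing.* Given the latent variables, the centered part of $X$ is Gaussian with covariance at most $2I$ under either law. By (F4) and $n\ge kL$, with probability at least $1-C/n$ all its submatrices with at most $k$ columns have norm at most $C_7\sqrt n$.

Under $\mathbb P$, if a set $T$ contains half of the support, the mean of $X_T$ has norm at least $\delta\|a\|/\sqrt2\ge\frac12\sqrt{n/\eta}$. This exceeds $2C_7\sqrt n$ for small $\eta$. The test that rejects $\mathbb Q$ when $\|X_T\|>C_7\sqrt n$ therefore has the stated error.

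Given an estimate $\hat\beta$, let $T$ index its $k$ largest coordinates in absolute value. Pair each missed coordinate with a falsely included one. Each pair contributes at least $\delta^2/(2k)$ to the squared error. So $\|\hat\beta-\beta^*\|\le\delta/2$ forces $T$ to contain half of the support. This proves (iii). ∎
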